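# Learning by Conditioning on Less: Sets of Probabilities, Belief Inertia, and Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent must predict $Y$ from $X$. She knows only that their joint distribution lies in a set $\mathcal Q$, and she has seen $n$ independent past cases. If she conditions on everything she has seen, her forecast does not improve with $n$. We show that it can improve if she conditions on *less*, and we determine how far a rule that is calibrated in the sense of Grünwald and Halpern can get. We assume that $X$ and $Y$ take finitely many values, that all members of $\mathcal Q$ give every value of $X$ positive probability, and that $\mathcal Q$ is closed and satisfies a support condition that holds for all convex sets.

Call the convex hull of a distribution's conditionals its *range*. Asymptotically, calibration relative to the whole set demands just two things of a forecast: that it be valid under the true distribution, and that it meet every range. It follows that sharply calibrated rules can converge to the truth if and only if all ranges coincide. The error can then be made $O(n^{-1/2})$ for binary $Y$ and $O(\sqrt{\log n/n})$ in general, and with three outcomes the logarithm can be unavoidable. We also show that past data make conditioning on a suitable partition asymptotically minimax optimal in the Monty Hall problem with a small switching cost, where without data no partition is optimal.

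## 1. Introduction

Consider a doctor who must predict a disease $Y$ from a symptom $X$. She believes that patients are drawn independently from some distribution in a set $\mathcal Q$, and she has no prior on $\mathcal Q$. After seeing the records of $n$ patients and the symptom of a new one, what should she believe? Conditioning each candidate distribution gives a disappointing answer. Under each of them the records are independent of the new patient, so her forecast is essentially what it would have been without the records. This is known as *belief inertia* (Walley, 1991; Rinard, 2013; Vallinder, 2018).

Grünwald and Halpern (2011), henceforth GH, propose *calibration* as a test for rules that update sets of probabilities. A rule is calibrated if conditioning on the event that it announces a given set of distributions for $Y$ returns that very set. They show that the narrowest calibrated rules, which they call *sharply calibrated*, are instances of *$\mathcal C$-conditioning*: the agent conditions on the cell of a partition $\mathcal C$ that contains her observation. We ask what such rules can do when the observation includes past data.

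1. Which forecasts can a calibrated agent approach as the data accumulate?
2. When can she converge to the true conditional distribution, and how fast?
3. Do past data make it optimal, under the minimax criterion, to condition on some partition?

A partition can only discard information, so one might expect inertia to persist. In fact, the answers to all three questions are governed by the *range* of a distribution, the convex hull of its conditional distributions for $Y$ given $X$. Throughout, the spaces are finite, and $\mathcal Q$ is closed, gives every value of $X$ positive probability, and satisfies a mild support condition (Definition 2.1).

**1.1 What Calibration Demands** A calibrated forecast must come arbitrarily close to the range of *every* member of $\mathcal Q$, however badly that member fits the data. Our main result (Theorem 3.4) is that, asymptotically, this is the only constraint imposed by the false members of $\mathcal Q$. For every continuous penalty that weakly favors smaller forecasts, it identifies the least expected penalty that calibrated rules can approach. One sequence of sharply calibrated rules approaches this value under all members of $\mathcal Q$ at once.

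The idea is to add to each cell of the partition a few observations that we call *decoys*. The decoys are rare. But under a distribution that fits the rest of the cell badly, they carry almost all of the cell's probability, and they are chosen so that this distribution agrees with the intended forecast. Thus no distribution is rejected; the distributions are brought to agree about $Y$.

**1.2 Learning** Calibrated rules can converge to the truth if and only if all members of $\mathcal Q$ have the same range (Theorem 4.1). For convex $\mathcal Q$, this says that every unknown conditional distribution is a mixture of known ones. Under the equal-range condition, the usual rate $n^{-1/2}$ is attainable if $Y$ is binary. In general the rate $\sqrt{\log n/n}$ is attainable, and it cannot be improved for a certain model with three outcomes (Theorem 4.2).

**1.3 Decisions** Equality of ranges is also necessary and sufficient for $\mathcal C$-conditioning to approach the Bayes risk for all loss functions. For a single loss function less is needed. We give a necessary condition and, for $\mathcal Q$ without isolated points, a sufficient condition that differs from it only in the treatment of ties (Theorem 5.3). The sufficient condition holds in the variant of the Monty Hall problem that GH use to show that no partition need be minimax optimal.

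Section 2 sets up the framework. Sections 3, 4, and 5 take up the three questions in turn, and Section 6 discusses related work. Proofs are in the appendix.

## 2. Notation and Definitions

The variables $X$ and $Y$ take values in finite sets $\mathcal X$ and $\mathcal Y$, with $|\mathcal X|\ge2$. We write $\Delta(\mathcal Y)$ for the set of distributions on $\mathcal Y$, and $\|\cdot\|$ for the $\ell_1$ norm. For $K\subseteq\Delta(\mathcal Y)$, the set $K^\epsilon$ consists of the distributions within distance $\epsilon$ of $K$. Distances between compact sets are Hausdorff distances.

**Definition 2.1:** A *model* is a nonempty closed set $\mathcal Q\subseteq\Delta(\mathcal X\times\mathcal Y)$ such that

(i) $\kappa=\min_{\Pr\in\mathcal Q}\min_x\Pr(X=x)$ is positive;

(ii) if $S$ is the union of the supports of the members of $\mathcal Q$, then the members with support $S$ are dense in $\mathcal Q$. ∎

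GH call sets satisfying (i) *conservative*. Condition (ii) holds if $\mathcal Q$ is convex, and also if its members have a common support. It excludes learning by outright refutation. From now on $\mathcal Q$ is a model. Constants in $O(\cdot)$ may depend on $\mathcal Q$ and on the penalty or loss under discussion, but not on $n$ or on the particular $\Pr\in\mathcal Q$.

**2.1 Noisy Observations** Write $\Pr(x)$ for $\Pr(X=x)$, and $\Pr_x$ for the distribution of $Y$ given $X=x$. For nonzero $f:\mathcal X\to[0,\infty)$, put
$$\Pr[f](y)=\sum_x\Pr(x,y)f(x),\qquad {\Pr}_f=\Pr[f]\,/\,\|\Pr[f]\| .$$
Thus $\Pr_f$ is the distribution of $Y$ given a signal with likelihood $f$. We have $\|\Pr[f]\|\ge\kappa\max f$. Nonzero measures satisfy
$$\Big\|\frac{\mu}{\|\mu\|}-\frac{\nu}{\|\nu\|}\Big\|\le\frac{2\|\mu-\nu\|}{\|\mu\|},\tag{1}$$
so for all $\Pr,R\in\mathcal Q$ and all such $f$,
$$\|{\Pr}_f-R_f\|\le 2\|\Pr-R\|/\kappa.\tag{2}$$

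**2.2 Updating with Past Data** The agent observes $O=(D,X)\in\mathcal O_n=S^n\times\mathcal X$, where $D$ lists the past cases. Her uncertainty about $(D,X,Y)$ is represented by
$$\mathcal P_n=\operatorname{conv}\{{\Pr}^{n+1}:\Pr\in\mathcal Q\},$$
which amounts to allowing every prior on $\mathcal Q$. We write $E_{\Pr}$ for expectation under $\Pr^{n+1}$.

For nonempty $C\subseteq\mathcal O_n$, let $K(C)=(\mathcal P_n\mid C)_{\mathcal Y}$ be the set obtained by conditioning on $C$ all members of $\mathcal P_n$ that give it positive probability, and marginalizing to $\mathcal Y$. Put $f_{C,\Pr}(x)=\Pr^n\{d:(d,x)\in C\}$. Conditioning commutes with taking convex hulls, so
$$K(C)=\operatorname{conv}\{{\Pr}_{f_{C,\Pr}}:\Pr\in\mathcal Q,\ f_{C,\Pr}\ne0\}.\tag{3}$$
In particular, the closure of $K(\{(d,x)\})$ is $\operatorname{conv}\{\Pr_x:\Pr\in\mathcal Q\}$, whatever $d$ is. This is belief inertia.

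**2.3 Calibration** The following notions are those of GH, applied to $\mathcal P_n$. A *rule* $\Pi$ assigns to each $o\in\mathcal O_n$ a nonempty *forecast* $\Pi(o)\subseteq\Delta(\mathcal Y)$. For a partition $\mathcal C$ of $\mathcal O_n$, *$\mathcal C$-conditioning* is the rule that forecasts $K(C)$ on each cell $C$. A rule is *calibrated* if
$$\Pi(o)=K(\{o':\Pi(o')=\Pi(o)\})\quad\text{for all }o.$$
So a calibrated rule is $\mathcal C$-conditioning for the partition into its own level sets. A rule $\Pi'$ is *narrower* than $\Pi$ if $\Pi'(o)\subseteq\Pi(o)$ for all $o$. A calibrated rule is *sharply calibrated* if no other calibrated rule is narrower.

When $\mathcal Y=\{0,1\}$, we identify a distribution with the probability it gives to 1.

**Example 2.2:** Let $X$ be a fair bit. Suppose that, whatever the value of $X$, the bit $Y$ equals $X$ with probability $\theta\in\{0.1,0.9\}$. Standard conditioning forecasts $[0.1,0.9]$ for every $n$.

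For odd $n$, let $Z=X$ if most past pairs agree, and $Z=1-X$ otherwise. Let $e_n$ be the probability that the majority is misleading. It is the same for both values of $\theta$, and tends to 0. Under either value of $\theta$, the probability that $Y=Z$, given $Z$, is $0.9-0.8e_n$. So conditioning on $Z$ alone gives a single distribution, is sharply calibrated, and converges to the truth. ∎

This example depends on a symmetry. As we show next, the phenomenon does not.

## 3. Ranges, Transversals, and Calibration

**Definition 3.1:** The *range* of $\Pr\in\mathcal Q$ is
$$M(\Pr)=\operatorname{conv}\{{\Pr}_x:x\in\mathcal X\}=\{{\Pr}_f:f\ge0,\ f\ne0\}.$$
A *transversal* is a compact convex subset of $\Delta(\mathcal Y)$ that meets $M(R)$ for every $R\in\mathcal Q$. ∎

**Proposition 3.2:** *For every $n$ and every nonempty $C\subseteq\mathcal O_n$, the closure of $K(C)$ is a transversal.*

To state a converse, we need a way of scoring forecasts.

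**Definition 3.3:** A *penalty* is a continuous real function $c(K,\Pr,x)$ of a nonempty compact convex set $K\subseteq\Delta(\mathcal Y)$, a distribution $\Pr\in\mathcal Q$, and a value $x$, which is nondecreasing in $K$ under inclusion. A convex set that is not closed gets the penalty of its closure.

A *scheme for $\Pr$* is a finite list of pairs $(f_j,K_j)$ such that the $f_j:\mathcal X\to[0,1]$ are nonzero and sum to 1, each $K_j$ is a transversal, and $\Pr_{f_j}\in K_j$. Let
$$V_c(\Pr)=\inf\sum_{j,x}\Pr(x)f_j(x)\,c(K_j,\Pr,x),$$
where the infimum is over all schemes for $\Pr$. ∎

A scheme describes a forecaster who knows $\Pr$ and, on seeing $x$, announces $K_j$ with probability $f_j(x)$. Her announcement must be a transversal, and it must be valid under $\Pr$, in that it contains the distribution of $Y$ given the announcement. No past data enter into $V_c$.

**Theorem 3.4:** *Let $\mathcal Q$ be a model and $c$ a penalty.*

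*(a) For every $n$, every $\mathcal C$-conditioning rule $\Pi$ (hence every calibrated rule), and every $\Pr\in\mathcal Q$,*
$$E_{\Pr}[c(\Pi(O),\Pr,X)]\ge V_c(\Pr).$$

*(b) There are sharply calibrated rules $\Pi_n$ such that*
$$\sup_{\Pr\in\mathcal Q}\big(E_{\Pr}[c(\Pi_n(O),\Pr,X)]-V_c(\Pr)\big)\to0 .$$
*If $c$ is Lipschitz, the supremum is $O(\sqrt{\log n/n})$.*

The rules in (b) are exactly calibrated for each $n$; only their optimality is asymptotic. The next example conveys the construction.

**Example 3.5:** A test is negative, positive, or inconclusive, each with probability $1/3$. In the first case $Y=0$, in the second $Y=1$, and in the third $Y=1$ with unknown probability $\theta\in[0,1]$. Every range is $[0,1]$.

We would like to announce roughly $0.7$ when the test is inconclusive and the data suggest that $\theta$ is $0.7$. If the cell contains only such observations, its forecast also contains $0.2$, since under $\theta=0.2$ the cell has positive, though exponentially small, probability. So we add to the cell a polynomially small fraction of the observations with conclusive tests, seven positive for every three negative. Under $\theta=0.2$ these decoys swamp the rest of the cell, and the conditional probability of $Y=1$ is about $0.7$. Under $\theta$ near $0.7$, both parts of the cell give about $0.7$.

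In general, which observations can serve as decoys depends on the true distribution. The past data are then used to select them as well. ∎

**Corollary 3.6:** *Let $F(\Pr,x)\subseteq\Delta(\mathcal Y)$ be a compact convex set that contains $\Pr_x$ and depends continuously on $\Pr\in\mathcal Q$. There are calibrated rules $\Pi_n$ with*
$$E_{\Pr}\Big[\sup_{q\in\Pi_n(O)}\operatorname{dist}(q,F(\Pr,X))\Big]\to0\quad\text{for all }\Pr\in\mathcal Q$$
*if and only if every $F(\Pr,x)$ is a transversal. In that case the rules can be taken to be sharply calibrated, and the convergence uniform.*

For binary $Y$ there is a smallest such $F$. Let
$$\lambda=\max_{R\in\mathcal Q}\min_xR_x,\qquad\mu=\min_{R\in\mathcal Q}\max_xR_x .$$
An interval $[a,b]$ is a transversal exactly when $a\le\mu$ and $b\ge\lambda$. So the smallest $F$ is
$$F(\Pr,x)=[\min({\Pr}_x,\mu),\ \max({\Pr}_x,\lambda)].$$

**Example 3.7:** In Walley's (1991) example of dilation, $X$ and $Y$ are fair bits with arbitrary dependence. Given any amount of past data, standard conditioning gives a forecast whose closure is $[0,1]$. Here $\lambda=\mu=1/2$. So the closure of every calibrated forecast contains $1/2$, but there are sharply calibrated rules whose forecasts are asymptotically confined to the interval between $1/2$ and the true conditional probability.

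More generally, whenever the marginal of $Y$ is known, it lies in every range. The segment from that marginal to $\Pr_x$ is then an attainable choice of $F(\Pr,x)$. ∎

## 4. Learning and Its Rate

Define the *error* of a rule by
$$\operatorname{err}(\Pi)=\sup_{\Pr\in\mathcal Q}E_{\Pr}\Big[\sup_{q\in\Pi(O)}\|q-{\Pr}_X\|\Big],$$
where $\Pr_X$ is $\Pr_x$ at the observed value $x$ of $X$.

We also consider the decisions that a rule supports. Let $L:\mathcal Y\times\mathcal A\to\mathbb R$ be a loss function, with $\mathcal A$ finite. For $\alpha\in\Delta(\mathcal A)$, put $L_\alpha(y)=\sum_a\alpha(a)L(y,a)$. Let $H(q)=\min_\alpha E_q[L_\alpha]$, and call the minimizers *Bayes at $q$*.

A decision rule is *based on $\mathcal C$-conditioning* if, on each cell $C$, it plays an $\alpha$ that minimizes $\sup_{q\in K(C)}E_q[L_\alpha]$. We say that $\mathcal C$-conditioning is *consistent for $L$* if there are partitions $\mathcal C_n$, and decision rules based on them, whose expected loss converges to the Bayes risk $\sum_x\Pr(x)H(\Pr_x)$ uniformly over $\Pr\in\mathcal Q$. No decision rule beats the Bayes risk, so such rules are also asymptotically a priori minimax optimal for $\mathcal P_n$.

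Call $\Pr_x$ a *known conditional* if it is the same for all $\Pr\in\mathcal Q$.

**Theorem 4.1:** *For a model $\mathcal Q$, the following are equivalent.*

*(a) All members of $\mathcal Q$ have the same range.*

*(b) There are sharply calibrated rules $\Pi_n$ with $\operatorname{err}(\Pi_n)\to0$.*

*(c) $\mathcal C$-conditioning is consistent for every loss function.*

*When they hold, one sequence of partitions serves for all loss functions. If $\mathcal Q$ is convex, they are also equivalent to the following.*

*(d) Every $\Pr_x$, for $\Pr\in\mathcal Q$ and $x\in\mathcal X$, is a mixture of known conditionals.*

Without the requirement of calibration, error $O(n^{-1/2})$ is available in every model: forecast $\{R_x\}$, where $R\in\mathcal Q$ is closest to the empirical distribution. Calibration can cost an extra factor, but only if there are at least three outcomes.

**Theorem 4.2:**

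*(a) If all members of a model have the same range, there are sharply calibrated rules with error $O(\sqrt{\log n/n})$.*

*(b) If in addition $|\mathcal Y|=2$, there are sharply calibrated rules with error $O(n^{-1/2})$.*

*(c) There is a convex model with $|\mathcal Y|=3$, all of whose members have the same range, such that for all large $n$ every calibrated rule has error greater than $\sqrt{\ln n/(384\,n)}$.*

With two outcomes, an estimation error can usually be cancelled by a decoy of comparably small probability on the opposite side of the forecast. In the model of part (c), the truth may lie in the middle of an edge of the range, so there is no opposite side. Errors can then only be diluted, which takes many more decoys.

## 5. $\mathcal C$-conditioning and the Minimax Criterion

Now fix a loss function $L$, and allow the ranges to differ. For $\alpha\in\Delta(\mathcal A)$, let
$$g(\alpha)=\max_{R\in\mathcal Q}\min_xE_{R_x}[L_\alpha].$$
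This is a continuous function of $\alpha$. Its role comes from the following consequence of Definition 3.1:
$$\{q:E_q[L_\alpha]\le v\}\text{ is a transversal if and only if }v\ge g(\alpha).\tag{4}$$

GH interpret minimax decisions after conditioning as play against a bookie who picks the distribution once he has seen the observation. Suppose that both players see only the cell $C$. The value of that game is $v_L(K(C))$, where $v_L(K)=\min_\alpha\sup_{q\in K}E_q[L_\alpha]$. Theorem 3.4 tells us how low the agent can make this value by her choice of partition.

**Corollary 5.1:** *Let $G(q)=\min_\alpha\max\{E_q[L_\alpha],g(\alpha)\}$, and let*
$$W(\Pr)=\inf\sum_j\|\Pr[f_j]\|\,G({\Pr}_{f_j}),$$
*where the infimum is over finite lists of nonzero $f_j\ge0$ that sum to 1. Every $\mathcal C$-conditioning rule $\Pi$ satisfies $E_{\Pr}[v_L(\Pi(O))]\ge W(\Pr)$ for all $\Pr\in\mathcal Q$. There are sharply calibrated rules that come within $O(\sqrt{\log n/n})$ of this bound for all $\Pr\in\mathcal Q$.*

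The agent's actual expected loss can be lower than this guarantee. An action is minimax for a forecast when it is the best response to its own worst case in that forecast. Decoys can supply such a worst case, provided that a suitable one can be assembled from the ranges. Let $U=\bigcup_{R\in\mathcal Q}M(R)$.

**Definition 5.2:** A number $v\ge g(\alpha)$ is a *defense* of $\alpha\in\Delta(\mathcal A)$ if $\alpha$ is Bayes at some point of
$$\operatorname{conv}\{q\in U:E_q[L_\alpha]=v\}.$$
The defense is *strict* if $\alpha$ is the only Bayes action at some such point, in which case $\alpha$ is deterministic. ∎

**Theorem 5.3:** *Let $\mathcal Q$ be a model and $L$ a loss function.*

*(a) If $\mathcal C$-conditioning is consistent for $L$, then for all $\Pr\in\mathcal Q$ and all $x$, some $\alpha$ that is Bayes at $\Pr_x$ has a defense.*

*(b) Suppose that $\mathcal Q$ has no isolated points and that, for all $\Pr\in\mathcal Q$ and all $x$, some action that is Bayes at $\Pr_x$ has a strict defense. Then $\mathcal C$-conditioning is consistent for $L$.*

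**Example 5.4: [Monty Hall]** The location $Y\in\{1,2,3\}$ of the car is uniform. The agent points at door 1, and the host opens a door $X\in\{2,3\}$ that does not hide the car. If $Y=1$, he opens door 2 with unknown probability $\theta\in[0,1]$. The agent then picks a door. She loses 1 if it is the wrong one, and pays a further $\epsilon\in(0,1/6)$ if it is not door 1. GH show that, for small $\epsilon$ and with no past data, no decision rule based on $\mathcal C$-conditioning is a priori minimax optimal.

The distributions $R^\theta$ form a convex model, with
$$R^\theta[f]=\tfrac13\big(\theta f(2)+(1-\theta)f(3),\ f(3),\ f(2)\big).$$
Their ranges differ, so a calibrated agent cannot learn the conditional probabilities. But every action has a strict defense.

For door 3, we have $g(3)=\max_\theta\theta/(1+\theta)+\epsilon=1/2+\epsilon$. Taking $\theta=1/2$, $f(2)=1$, and $f(3)=1/3$ shows that $(1/3,1/6,1/2)\in U$. At this point the three doors have expected losses $2/3$, $5/6+\epsilon$, and $1/2+\epsilon$. So $1/2+\epsilon$ is a strict defense of door 3, and by symmetry of door 2.

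For door 1, note that the uniform distribution lies in every range, so $g(1)\le2/3$. Door 1 is the only Bayes action at the uniform distribution, so $2/3$ is a strict defense.

By Theorem 5.3, an agent who has watched many shows can do asymptotically as well as one who knows $\theta$, simply by conditioning on a suitable partition and applying the minimax criterion. ∎

## 6. Discussion and Related Work

A familiar response to belief inertia is to discard distributions of low likelihood, as Epstein and Schneider (2007) do. Our rules keep every distribution and use only conditioning. The price is that the agent must commit to a partition, and that on the rare decoys she announces a forecast that she has reason to think inaccurate. Because the past data are part of the observation, calibration averages over them, and is not conditional on the sample.

The framework, $\mathcal C$-conditioning, and sharp calibration are due to GH, and Lemma A.1 is essentially their Theorem 6.10(a). Their results guarantee that sharply calibrated partitions exist, and show that standard conditioning gives one for convex rectangular sets. They do not describe what such partitions achieve with past data. Grünwald (2016) constructs forecasts that are safe under all members of a set by using pivots, and Example 2.2 is in that spirit. Fröhlich and Williamson (2024) develop scoring rules and decision-relative notions of calibration for imprecise forecasts.

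Caprio and Seidenfeld (2023) show that conditioning on a finite experiment cannot move both probability bounds for an event inward for every outcome. This is compatible with our results, in which forecasts become small without all lying inside the prior set. They also give an infinite experiment with an imprecise prior and precise posteriors.

Venn predictors (Vovk, Gammerman, & Shafer, 2005; Vovk & Petej, 2014) learn from data and are valid under every distribution. Their guarantee is that one of the announced probabilities, selected with knowledge of the outcome, is calibrated. It does not require the announced set to contain the probability of the outcome given the announcement, which is why Proposition 3.2 does not constrain them.

Several of our tools have precedents. Optimizing over signals, as in $V_c$, is the method of Bayesian persuasion (Kamenica & Gentzkow, 2011). Putting a floor under the probability of every report recalls randomized response (Warner, 1965). That a forecaster can repair her calibration with reports she does not believe is well known in sequential forecasting (Foster & Vohra, 1998; Qiao & Valiant, 2021). Using the order of a sample as a source of randomness goes back to Elias (1972).

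We have not settled the cases of Theorem 5.3 in which defenses exist but strict ones do not. Nor have we treated infinite $\mathcal X$, where equal ranges arise naturally. In logistic regression with a Gaussian covariate, for instance, every nonzero slope gives the range $(0,1)$.

## Appendix A. Proofs

**Proof of Proposition 3.2:** If $R\in\mathcal Q$ has support $S$, then $f_{C,R}\neq0$, so by (3) the set $K(C)$ meets $M(R)$. Such $R$ are dense in $\mathcal Q$, and $M(R)$ depends continuously on $R$ by (2). So the compact set $\overline{K(C)}$ meets every range. ∎

We need three lemmas. The first turns partitions into sharply calibrated rules, the second removes randomization, and the third adds the decoys.

**Lemma A.1:** *For every partition $\mathcal C$ of $\mathcal O_n$, some sharply calibrated rule is narrower than $\mathcal C$-conditioning.*

**Proof:** Among the finitely many rules that condition on a partition and are narrower than $\mathcal C$-conditioning, take a minimal one, $\Pi$. Merge all cells of its partition that have the same forecast. Forecasts are convex and $K(C\cup C')\subseteq\operatorname{conv}(K(C)\cup K(C'))$, so the resulting rule is narrower than $\Pi$. By minimality it equals $\Pi$, which says that $\Pi$ is calibrated. Every calibrated rule conditions on a partition, so minimality also gives sharpness. ∎

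Let $\sigma=|S|$. The *type* of a sample is its empirical distribution. There are at most $(n+1)^\sigma$ types, and we write $T$ for the type of $D$. Hoeffding's inequality and a union bound over subsets of $S$ give
$${\Pr}^n(\|T-\Pr\|>r)\le2^\sigma e^{-nr^2/2}.\tag{5}$$

**Lemma A.2:** *Let $\varphi_z:\mathcal O_n\to[0,1]$ be finitely many functions that sum to 1. There are disjoint sets $C_z$ covering $\mathcal O_n$ such that, for all $\Pr\in\mathcal Q$, $z$, and $x$,*
$$|f_{C_z,\Pr}(x)-E_{\Pr}[\varphi_z(D,x)]|\le(n+1)^\sigma(1-\kappa)^n.$$

**Proof:** Fix $x$ and a type. Divide the samples $d$ of that type among the indices $z$ so that the number given to $z$ differs by less than 1 from the sum of $\varphi_z(d,x)$ over all samples of that type. Put $(d,x)$ in $C_z$ if $d$ is given to $z$. Samples of the same type are equally likely, and each has probability at most $(1-\kappa)^n$, since $|\mathcal X|\ge2$. Now sum over types. ∎

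Set $r=\sqrt{2(\sigma+3)\ln n/n}$, so that the bound in (5) is $O(n^{-\sigma-3})$. Say that a type $t$ and a distribution $R$ are *near* if $\|t-R\|\le r$. Call $t$ *plausible* if it is near some member of $\mathcal Q$, and in that case fix such a member $R^t$.

**Lemma A.3:** *Let $\mathcal Z$ be a set of $O(n^\sigma)$ messages, each with a compact convex set $K_z\subseteq\Delta(\mathcal Y)$. For each plausible $t$ and each $z$, let $\psi_z^t,h_z^t:\mathcal X\to[0,1]$ satisfy $\sum_z\psi_z^t=1$ and $\max h_z^t=1$. For other types, put $\psi^t_z=0$. Suppose that for all plausible $t$, all $z$, and each nonzero $f\in\{\psi_z^t,h_z^t\}$, there is an $R\in\mathcal Q$ near $t$ with $R_f\in K_z$.*

*Then for large $n$ we can divide $\mathcal O_n$ into nonempty cells $C_z$ and a remainder $C_*$ so that the following hold for all $\Pr\in\mathcal Q$.*

*(i) The set $C_*$ has probability $O(1/n)$, and $\sum_z|f_{C_z,\Pr}(x)-E_{\Pr}[\psi_z^T(x)]|=O(1/n)$ for all $x$.*

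*(ii) $K(C_z)\subseteq K_z^{5r/\kappa}$ for all $z$.*

*(iii) If $\psi_z^t=0$ and $h_z^t=h$ for all $t$ near $\Pr$, then $K(C_z)$ contains a point within $O(n^{-2})$ of $\Pr_h$.*

**Proof:** For plausible $t$, put
$$\varphi_z^t=\Big(1-\frac1n\Big)\psi_z^t+\frac{h_z^t}{n|\mathcal Z|},$$
and for other types put $\varphi_z^t=0$. Give the remaining weight, which is at most $1/n$ for plausible types, to the symbol $*$. Apply Lemma A.2. Part (i) follows from (5) and the bound $\sum_z|\varphi_z^t-\psi_z^t|\le2/n$, since the total rounding error is exponentially small.

Fix $\Pr$ and $z$. Let $f=f_{C_z,\Pr}$, and let
$$f'=\sum_{t\text{ near }\Pr}{\Pr}^n(T=t)\,\varphi_z^t .$$
By (5) and Lemma A.2, $\max|f-f'|=O(n^{-\sigma-3})$. The terms involving $h_z^t$ ensure that $\|\Pr[f']\|\ge\kappa/(2n|\mathcal Z|)$ for large $n$, which is at least a constant times $n^{-\sigma-1}$. So $f\ne0$ and, by (1),
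$$\|{\Pr}_f-{\Pr}_{f'}\|=O(n^{-2}).$$
Under the hypothesis of (iii), $f'$ is a multiple of $h$, which proves (iii).

In general, $f'$ is a positive combination of functions $f''$ such that $R_{f''}\in K_z$ for some $R\in\mathcal Q$ within $2r$ of $\Pr$. By (2), each $\Pr_{f''}$ lies in the convex set $K_z^{4r/\kappa}$. Hence so does their mixture $\Pr_{f'}$. As $\Pr$ was arbitrary, (ii) follows from (3). ∎

The functions $h_z^t$ are the decoys. If $K_z$ is a transversal, a suitable $h_z^t$ always exists, because $K_z$ meets $M(R^t)$.

**Proof of Theorem 3.4:** For (a), consider the pairs $(f_{C,\Pr},\overline{K(C)})$, where $C$ ranges over the cells with $f_{C,\Pr}\ne0$. By (3) and Proposition 3.2, they form a scheme for $\Pr$. Its cost is the expected penalty of the rule.

For (b), scale $c$ so that $|c|\le1$. Let $\omega(\epsilon)$ bound the change in $c$ when $K$ and $\Pr$ each move by at most $\epsilon$. By compactness we can take $\omega$ to be nondecreasing, with $\omega(\epsilon)\to0$ as $\epsilon\to0$; if $c$ is Lipschitz, we can take it to be linear.

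Suppose that $\|R-\Pr\|\le2r$. By (2), every scheme $(f_j,K_j)$ for $\Pr$ gives a scheme $(f_j,K_j^{4r/\kappa})$ for $R$. Hence
$$V_c(R)\le V_c(\Pr)+\omega(4r/\kappa)+2r.\tag{6}$$

For each plausible $t$, choose a scheme $(f_{t,j},K_{t,j})_j$ for $R^t$ with cost at most $V_c(R^t)+1/n$. We may assume that it has at most $|\mathcal X|$ entries. Indeed, we can rescale its functions by any factors $\lambda_j\ge0$ with $\sum_j\lambda_jf_{t,j}=1$. These factors form a polytope on which the cost is linear, and every vertex has at most $|\mathcal X|$ nonzero coordinates.

Take the messages to be the pairs $z=(t,j)$, with $K_z=K_{t,j}$. Let $\psi_z^{t'}$ be $f_{t,j}$ if $t'=t$, and 0 otherwise. Decoys exist because each $K_z$ is a transversal. Apply Lemma A.3, and then Lemma A.1 to get $\Pi_n$. By (i), (ii), (5), and the monotonicity of $c$, the expected penalty under $\Pr$ is at most
$$\sum_{t\text{ near }\Pr}{\Pr}^n(T=t)\sum_{j,x}\Pr(x)f_{t,j}(x)\,c\big(K_{t,j}^{5r/\kappa},\Pr,x\big)+O(1/n).$$
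The inner sum is at most $V_c(R^t)+1/n+\omega(5r/\kappa)+2r$. By (6), the whole expression is at most $V_c(\Pr)+2\omega(5r/\kappa)+O(r)$. ∎

**Proof of Corollary 3.6:** Let $c(K,\Pr,x)=\max_{q\in K}\operatorname{dist}(q,F(\Pr,x))$, and let $\mathbf 1_x$ be the indicator of $x$. If all the sets $F(\Pr,x)$ are transversals, then the scheme $(\mathbf 1_x,F(\Pr,x))_{x\in\mathcal X}$ has cost 0, and Theorem 3.4(b) applies. If some $F(\Pr,x)$ is at distance $\epsilon>0$ from some range, then every transversal $K$ has $c(K,\Pr,x)\ge\epsilon$. So $V_c(\Pr)\ge\kappa\epsilon$, and Theorem 3.4(a) applies. ∎

**Proof of Theorem 4.1:** If (a) holds, then each $\{\Pr_x\}$ is a transversal, and Corollary 3.6 gives (b).

Suppose that (b) holds. If a forecast lies within $\epsilon$ of $\Pr_x$, then every minimax action for it has expected loss at most $H(\Pr_x)+2\epsilon\max|L|$ under $\Pr_x$. Since $D$ is independent of $(X,Y)$, the level sets of $\Pi_n$ give (c), for all $L$ at once.

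Suppose that (a) fails. Then $\Pr_x\notin M(R)$ for some $\Pr,R\in\mathcal Q$ and some $x$. Choose $\ell:\mathcal Y\to\mathbb R$ with negative expectation under $\Pr_x$ and positive expectation throughout $M(R)$. Consider two actions, with losses $0$ and $\ell$. By Proposition 3.2, the only minimax action for any $K(C)$ is the first one. The Bayes risk under $\Pr$ is negative, so (c) fails.

Clearly (d) implies (a). Conversely, let $\mathcal Q$ be convex with common range $M$, and let $q$ be a vertex of $M$. Every $R\in\mathcal Q$ has $R_x=q$ for some $x$. For fixed $x$ this is a linear condition on $R$, and a convex set covered by finitely many linear subspaces lies in one of them. So every vertex of $M$ is a known conditional. ∎

**Proof of Theorem 4.2(a):** Apply Theorem 3.4(b) to $c(K,\Pr,x)=\max_{q\in K}\|q-\Pr_x\|$. This penalty is Lipschitz by (2), and $V_c=0$. ∎

**Proof of Theorem 4.2(b):** Let the common range be $[l,u]$. If $l=u$, the trivial partition has error 0, so assume that $l<u$ and that $n$ is large. Put $s=n^{-1/2}$ and $m(z)=\min(z-l,u-z)$. Let $\Gamma$ consist of the points $l+js$, for integer $j$, that lie in $[l+s,u-s]$. The messages are the pairs $(x,z)\in\mathcal X\times\Gamma$.

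*The construction.* Take three disjoint parts of the sample, each of size $\lfloor n/3\rfloor$. Let $R'$ and $R''$ be members of $\mathcal Q$ closest to the types of the first and third parts.

- From the first part, let $z_x$ be a point of $\Gamma$ closest to $R'_x$.
- From the second part, let $N_{x,z}$ be the empirical mean of $\mathbf 1\{X=x\}(Y-z)$.
- From the third part, choose $x_l$ and $x_u$ with $R''_{x_l}=l$ and $R''_{x_u}=u$. Put $h_l=\mathbf 1_{x_l}/R''(x_l)$ and $h_u=\mathbf 1_{x_u}/R''(x_u)$.

Let $\beta=\kappa/(4|\mathcal X|)$, write $N^+$ and $N^-$ for positive and negative parts, and define
$$w_{x,z}=\frac{s}{m(z)}\Big(1+\frac{|z-z_x|}{s}\Big)^{-2},$$
$$A_{x,z}=\mathbf 1\{z_x=z\}\min\Big(\beta,\frac{N_{x,z}^+}{z-l}\Big)+\beta w_{x,z}\frac{u-z}{u-l},$$
$$B_{x,z}=\mathbf 1\{z_x=z\}\min\Big(\beta,\frac{N_{x,z}^-}{u-z}\Big)+\beta w_{x,z}\frac{z-l}{u-l}.$$
The first terms of $A$ and $B$ cancel the estimation error, and the second terms dilute what is left. Since $\sum_zw_{x,z}\le3$, the function $e=\sum_{x,z}(A_{x,z}h_l+B_{x,z}h_u)$ is at most $4\beta|\mathcal X|/\kappa=1$. So the functions
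$$\varphi_{x,z}=\mathbf 1\{z_x=z\}\,(1-e(x))\,\mathbf 1_x+A_{x,z}h_l+B_{x,z}h_u$$
on $\mathcal X$ are nonnegative and sum to 1.

*The forecasts are narrow.* Fix $\Pr$ and $(x,z)$, and drop the subscripts. Put $p=\Pr_x$ and $k=|z-p|/s$, and let $\pi$ be the probability that $z_x=z$. By (2) and (5), $\pi=O(e^{-\gamma k^2})$ for a constant $\gamma>0$. Also $E|z_x-p|=O(s)$, $E\|R''-\Pr\|=O(s)$, and $E[N^2]=O((1+k)^2s^2)$.

Consider the linear functional $\Phi(f)=\sum_{x',y}\Pr(x',y)f(x')(y-z)$, which equals $\|\Pr[f]\|(\Pr_f-z)$. We have $\Phi(\mathbf 1_x)=E[N]$, and this has absolute value at most $ks$. We also have $E\Phi(h_l)=l-z+O(s)$ and $E\Phi(h_u)=u-z+O(s)$. The three parts of the sample are independent, so
$$\Phi(E\varphi)=\Big(\pi E[N]+E[A(l-z)+B(u-z)]\Big)-E[\mathbf 1\{z_x=z\}e(x)]\,E[N]+O(s\,E[A+B]).$$

In the first term, the contributions of $w$ cancel. The rest would cancel too, were it not for the truncation at $\beta$. Truncation changes $N$ by at most $N^2/(\beta m(z))$, so the first term is $O(\pi(1+k)^2s^2/m(z))$.

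In the second term, $e(x)=0$ unless $R''_x\in\{l,u\}$. This event is independent of $z_x$. By Markov's inequality, its probability $\rho$ satisfies $\rho\,m(p)=O(s)$. Since $m(z)\le m(p)+ks$, we get $\rho=O((1+k)s/m(z))$. So the second term is also $O(\pi(1+k)^2s^2/m(z))$.

By Jensen's inequality, $E[A+B]\ge\beta E[w]$ is at least a constant times $(1+k)^{-2}s/m(z)$. Since $\pi(1+k)^4=O(1)$, it follows that $|\Phi(E\varphi)|=O(s\,E[A+B])$. On the other hand, $\|\Pr[E\varphi]\|\ge\kappa E[A+B]$. Hence $|\Pr_{E\varphi}-z|=O(s)$.

The mass $\|\Pr[E\varphi]\|$ is at least a constant times $s^3$. So by (1), the exponentially small errors in Lemma A.2 do not affect this estimate. We obtain a partition in which $K(C_{x,z})$ lies within $O(s)$ of $z$.

*The forecasts are accurate.* It remains to bound the expected distance between the announced $z$ and $\Pr_X$. The first terms of the $\varphi_{x,z}$ contribute at most $\max_xE|z_x-\Pr_x|=O(s)$. Since $z-l\ge s$, we have
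$$E\sum_{x'}\Pr(x')h_l(x')\,|{\Pr}_{x'}-z|=O(z-l),$$
and likewise for $h_u$. So the decoys of $(x,z)$ contribute at most a constant times
$$E[A(z-l)+B(u-z)]\le\pi E|N|+2\beta m(z)E[w].$$
Summed over $z$, each of these two terms is $O(s)$. Lemma A.1 completes the proof. ∎

**Proof of Theorem 4.2(c):** Let $\mathcal Y=\{1,2,3\}$, and let $X$ be uniform on $\{0,1,2,3\}$. Define $R^s$, for $s\in[0,1/4]$, as follows. For $i=1,2,3$, the conditional $R^s_i$ gives probability $1/2$ to $i$ and $1/4$ to each other outcome. The remaining conditional is
$$R^s_0=(3/8-s/2,\ 3/8-s/2,\ 1/4+s).$$
This is a convex model in which every range is $\{q:q(y)\ge1/4\text{ for all }y\}$.

Suppose that a calibrated rule has error at most $\epsilon$, where $0<\epsilon\le1/64$. Let $C$ be the union of the cells whose forecasts lie within $8\epsilon$ of $R^0_0$. Under $R^0$, the expected error given $X=0$ is at most $4\epsilon$. By Markov's inequality, $f_{C,R^0}(0)\ge1/2$.

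Let $s=8\epsilon$ and $f=f_{C,R^s}$. The $\chi^2$ divergence $\sum(R^0-R^s)^2/R^s$ is at most $3s^2/2=96\epsilon^2$. By the Cauchy–Schwarz inequality,
$$f(0)\ge f_{C,R^0}(0)^2\,(1+96\epsilon^2)^{-n}\ge\tfrac14e^{-96n\epsilon^2}.$$
By calibration, $R^s_f$ is a mixture of points within $8\epsilon$ of $R^0_0$. Therefore
$$4\epsilon\ge R^s_f(3)-\frac14\ge\frac{8\epsilon f(0)}{f(0)+f(1)+f(2)+f(3)},$$
so $f(1)+f(2)+f(3)\ge f(0)$.

On observations in $C$ with $X\ne0$, the error is at least $1/4-8\epsilon\ge1/8$. Computing the error under $R^s$ now gives
$$\epsilon\ge f(0)/32\ge e^{-96n\epsilon^2}/128 .$$
For $\epsilon=\sqrt{\ln n/(384n)}$, this says that $\epsilon\ge n^{-1/4}/128$, which is false for large $n$. ∎

**Proof of Corollary 5.1:** The function $v_L$ is a Lipschitz penalty. By Theorem 3.4, it suffices to show that the least value of $v_L(K)$ over transversals $K$ containing $q$ is $G(q)$. For any such $K$ and any $\alpha$, the maximum of $E_{q'}[L_\alpha]$ over $q'\in K$ is at least $E_q[L_\alpha]$ and, by (4), at least $g(\alpha)$. So $v_L(K)\ge G(q)$. Conversely, if $\alpha$ attains $G(q)$, then $K=\{q':E_{q'}[L_\alpha]\le G(q)\}$ is a transversal that contains $q$ and has $v_L(K)\le G(q)$. ∎

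**Proof of Theorem 5.3:** For (a), let $\alpha$ be minimax for some $K(C)$, with value $v$, and let $K=\overline{K(C)}$. The set $U$ is compact, so (3) gives $K=\operatorname{conv}(K\cap U)$. By the minimax theorem, $\alpha$ is Bayes at some $q^*\in K$ with $E_{q^*}[L_\alpha]=v$. Since $v$ is the maximum of $E_q[L_\alpha]$ on $K$, the point $q^*$ is a mixture of points of $K\cap U$ at which this maximum is attained. By Proposition 3.2 and (4), $v\ge g(\alpha)$. Thus $\alpha$ has a defense.

The set of $\alpha$ that have a defense is closed, by Carathéodory's theorem, the compactness of $U$, and the continuity of $g$ and $H$. Given $\Pr$ and $x$, consistency provides minimax actions $\alpha_n$ whose expected losses under $\Pr_x$ tend to $H(\Pr_x)$. Any limit point of the $\alpha_n$ is Bayes at $\Pr_x$ and has a defense.

For (b), scale $L$ so that $|L|\le1$. Let $\mathcal A'$ be the set of actions that have a strict defense. For each $a\in\mathcal A'$, fix

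- a strict defense $v_a$;
- finitely many points $q_{a,i}\in U$ with $E_{q_{a,i}}[L_a]=v_a$;
- a mixture $q_a^*$ of these points at which $a$ is the only Bayes action.

Choose $\gamma>0$ such that, for each $a\in\mathcal A'$, every other action has expected loss at least $v_a+\gamma$ under $q_a^*$. Each $q_{a,i}$ has the form $R_{h_{a,i}}$ for some $R\in\mathcal Q$ and some $h_{a,i}\ge0$ with maximum 1.

Fix $\eta>0$. Since $\mathcal Q$ has no isolated points, (2) lets us choose *pairwise distinct* distributions $R^{b,a,i}\in\mathcal Q$, for $b\in\{0,1\}$, such that
$$\|R^{b,a,i}_{h_{a,i}}-q_{a,i}\|\le\eta .$$
For large $n$, no type is near two of them. Put $b(t)=1$ if $t$ is near some $R^{0,a,i}$, and $b(t)=0$ otherwise. Then $b(t)\ne b$ whenever $t$ is near $R^{b,a,i}$.

We now specify the messages. For plausible $t$ and each $x$, choose $a=a(t,x)\in\mathcal A'$ that is Bayes at $R^t_x$.

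- If $H(R_x^t)>v_a$, send the message $(t,x)$, whose set is $\{q:E_q[L_a]\le H(R^t_x)\}$.
- Otherwise, send the message $(b(t),a)$.

Include in $\mathcal Z$ every pair $(b,a)\in\{0,1\}\times\mathcal A'$, with the set $\{q:E_q[L_a]\le v_a+\eta\}$. This defines $\psi$, and all the sets are transversals by (4). For the message $(b,a)$ and types near $R^{b,a,i}$, use the decoy $h_{a,i}$. Choose all other decoys by transversality. The hypotheses of Lemma A.3 hold.

Let $\alpha$ be minimax on the cell of $(b,a)$. By (ii), the minimax value is at most $v_a+\eta+o(1)$. By (iii), applied to each $R^{b,a,i}$, the forecast contains a point within $\eta+o(1)$ of each $q_{a,i}$. By convexity, it contains a point within $\eta+o(1)$ of $q_a^*$. Therefore
$$v_a+\gamma(1-\alpha(a))\le E_{q_a^*}[L_\alpha]\le v_a+2\eta+o(1).$$
So on this cell, $L_\alpha\le L_a+4\eta/\gamma+o(1)$ pointwise.

On the cell of $(t,x)$, the conditional expected loss under any $\Pr\in\mathcal Q$ is at most the minimax value. By (ii), this is at most $H(R^t_x)+o(1)$.

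If $t$ is near $\Pr$, then both $H(R_x^t)$ and $E_{\Pr_x}[L_{a(t,x)}]$ equal $H(\Pr_x)+O(r)$. By (i) and (5), the expected loss thus exceeds the Bayes risk by at most $4\eta/\gamma+o(1)$, uniformly over $\mathcal Q$. Since $\gamma$ does not depend on $\eta$, letting $\eta$ tend to 0 slowly enough with $n$ completes the proof. ∎
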